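\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\ksi}{\boldsymbol{\xi}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\sgn}{sgn}

\title{A sum rule for the correlations of internal representations
in tree networks with Gaussian inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training a network on random patterns correlates the activities of its hidden
units, both within one pattern and between different patterns. We ask which
systems of correlations can arise in a tree network of $K$ sign units with $d$
real couplings each and independent Gaussian inputs. For every learning rule and
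any number of patterns, the generating function of the squared correlations is at
most $\prod_k(1-\rho_k)^{-Cd}$, with $C$ universal. Conversely, every distribution
that obeys this bound with exponent $\delta$ is produced to within $\epsilon$ in
total variation by some learning rule, not necessarily efficient, with
$C(\delta+\ln(K/\epsilon))$ couplings per unit. As an application, the storage
capacity of $K$ perceptrons with prescribed permutation-symmetric correlations is
found up to a universal factor. For the replica-symmetric correlations of the
parity-, and-, and committee-machines it is of order $\ln K$, $1/K$ and $1$.
\end{abstract}

\vspace{0.5cm}

A multilayer network is not told what its hidden units should do. The learning
process decides this, and its decisions leave statistical traces in the internal
representations of the stored patterns. Before learning, the hidden activities
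of a tree network are independent random signs. Afterwards one unit may
compensate for the errors of another, and its response to one pattern may be tied
to its responses to many others. All these correlations have to be paid for from
the same limited supply of couplings. It is therefore natural to ask
{\em which systems of correlations can be created by learning at all}.

Earlier work concerns correlations within a single pattern. Engel \cite{En}
calculated them near saturation, assuming replica symmetry, for the parity-
(PAR), and- (AND) and committee- (COM) machine. He also proposed to find the
capacity of $K$ perceptrons whose correlations are prescribed. Malzahn, Engel and
Kanter \cite{MEK} treated this problem within replica symmetry, in detail for
$K=2,3$, and left the behaviour at large $K$ open. One step of replica symmetry
breaking was added to the calculation of the correlations in \cite{ME}. The
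closest rigorous results are inner and outer bounds on the possible histograms of
projections of a Gaussian point cloud \cite{BKN,MZ}. Those of Montanari and Zhou
\cite{MZ} rest on relative entropy and the second moment method, and they
approach each other only under extra conditions on the target distribution.

This letter treats all correlations together, including those between different
patterns. We show that they obey a sum rule, and that the sum rule is the only
restriction, up to a universal factor and an additive logarithm in the number of
couplings. Both statements hold at every finite size and require no symmetry.

There are $p$ patterns and $K$ hidden units with disjoint receptive fields of
size $d$, so that the network has $N=Kd$ couplings. The inputs
$\ksi_k^\mu\in\R^d$ are independent standard Gaussian vectors. A
{\em learning rule} is any measurable, possibly randomized, choice of unit
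vectors $\J_1,\dots,\J_K$ as a function of all the inputs, such that the fields
$z_k^\mu=\J_k\cdot\ksi_k^\mu$ are nonzero. Desired outputs, if there are any, are
held fixed and the rule may depend on them. The signs $\tau_k^\mu=\sgn z_k^\mu$
form a $p\times K$ {\em table} $\tau$ whose rows are the internal
representations. We write $C$ for positive universal constants, which may change
from line to line, $a\asymp b$ for $a/C\le b\le Ca$, and
\[
\ell(x)=\ln\frac1{1-x}.
\]

Let $P$ be a probability law on tables. To each set $I$ of entries belongs the
correlation
\begin{equation}
c_I=\E_P\prod_{(\mu,k)\in I}\tau_k^\mu ,\qquad c_\emptyset=1 .
\end{equation}
The coefficients $c_n$ of \cite{En} correspond to sets of $n$ entries in one row.
Let $n_k(I)$ be the number of entries of $I$ in column $k$, and define
\begin{equation}\label{gen}
\cE_P(\rho)=\sum_I c_I^2\prod_{k=1}^K\rho_k^{\,n_k(I)}
=\E\prod_{\mu,k}\bigl(1+\rho_k\,\tau_k^\mu\tilde\tau_k^\mu\bigr),
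\end{equation}
where $\tau$ and $\tilde\tau$ are independent with law $P$. The general result
consists of the following two statements.

\begin{theorem}[sum rule]\label{sum}
For all $p,K,d\ge1$ and every learning rule, the law $P$ of the table satisfies
\begin{equation}\label{rule}
\cE_P(\rho)\le\prod_{k=1}^K(1-\rho_k)^{-Cd}
\qquad\text{for all }\rho\in[0,1)^K .
\end{equation}
\end{theorem}

\begin{theorem}[converse]\label{conv}
Let $P$ be any law on $p\times K$ tables such that, for some $\delta,L\ge0$,
\begin{equation}\label{hyp}
\cE_P(\rho)\le e^L\prod_{k=1}^K(1-\rho_k)^{-\delta}
\qquad\text{for all }\rho\in[0,1)^K .
\end{equation}
If $0<\epsilon\le1/2$ and $d\ge C(\delta+L+\ln(K/\epsilon))$, then some learning
rule produces a table whose law is within total variation distance $\epsilon$
of $P$.
\end{theorem}

Let $\delta(P)$ be the smallest $\delta$ for which (\ref{hyp}) holds with $L=0$.
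By the two theorems, this number measures the cost of $P$ in couplings per unit.

The sum rule has a simple reading order by order. Let $W(n)$ be the sum of
$c_I^2$ over all $I$ with $n_k(I)\le n_k$ for every $k$. For any positive integer
$\delta\ge\delta(P)$,
\begin{equation}\label{mono}
W(n)\le\prod_k\binom{n_k+6\delta}{n_k}.
\end{equation}
Indeed, the choice $\rho_k=n_k/(n_k+\delta)$ bounds $W(n)$ by the product of the
factors $(1+\delta/n_k)^{n_k}(1+n_k/\delta)^\delta$. Such a factor is at most
$(6\delta/n_k)^{n_k}$ if $n_k\le\delta$, and at most
$(7/2)^\delta(1+n_k/\delta)^\delta\le\prod_{j\le6\delta}(1+n_k/j)$ otherwise.
Conversely, (\ref{mono}) for all $n$ implies $\delta(P)\le6\delta$, because
$\sum_nW(n)\rho^n=\cE_P(\rho)/\prod_k(1-\rho_k)$. For a single unit, then,
{\em the squared correlations up to order $n$ add up to at most the number of
monomials of degree at most $n$ in $Cd$ variables}. The two extreme orders are
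classical: $n=p$ follows from Cover's count of dichotomies \cite{Co}, and $n=1$
from chaining for Vapnik--Chervonenkis classes \cite{Du}. Theorem~\ref{sum}
supplies all orders in between, jointly for all units and with no dependence
on $p$.

Generating functions such as (\ref{gen}) are familiar from second moment and
low-degree calculations \cite{KWB}, and the pair of theorems is similar in spirit
to energy criteria for the hitting of sets by Markov chains \cite{BPP}. The main
difficulty in Theorem~\ref{sum} is that the signs depend discontinuously on the
couplings. We first bound the relative entropy of noisy fields, pass from noisy
fields to partly erased signs, and finally return from entropy to squared
correlations.

We denote by $D(\cdot\|\cdot)$ the relative entropy. If the second argument is
omitted, it is the standard Gaussian measure $\gamma$ for real variables and the
uniform measure for signs. Entries are labelled by $i=(\mu,k)$, and a vector
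indexed by $k$ is identified with the array that is constant on each column. For
an array $q$ with values in $[0,1)$ put
\[
y_i=q_iz_i+\sqrt{1-q_i^2}\,g_i,\qquad H(q)=D(y),
\]
where the $g_i$ are fresh independent standard Gaussian variables. Note that
$H(q)$ is finite when the fields have finite second moments.

\begin{lemma}\label{field}
Let inputs and unit coupling vectors have any joint law in which the inputs have
relative entropy at most $L<\infty$. Then $H(q)\le L+d\sum_k\ell(q_k^2)$ for all
$q\in[0,1)^K$.
\end{lemma}

\begin{proof}
For $\psi\in L^2(\gamma)$ on $\R^{pK}$ let $U_q\psi(z)=\E_g\psi(y)$. Then
$U_q\psi=\sum_nq^n\psi_n$, where $q^n=\prod_kq_k^{n_k}$ and $\psi_n$ is the
Hermite component of degree $n_k$ in column $k$. For fixed inputs,
$F(\J)=\psi_n(z(\J))$ is a polynomial whose terms have degrees $n_k,n_k-2,\dots$
in $\J_k$. On the product of unit spheres it therefore belongs to the space of
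polynomials homogeneous of degree $n_k$ in each $\J_k$. This space has dimension
$N_n=\prod_k\binom{n_k+d-1}{n_k}$ and is invariant under the transitive group
$O(d)^K$. The squares of an orthonormal basis for the uniform probability measure
hence add up to $N_n$ at every point, and $\max F^2\le N_n\int F^2d\J$.

For Gaussian inputs and fixed $\J$ the fields are standard Gaussian, so that
$\E\max F^2\le N_n\|\psi_n\|_2^2$. The inequalities of Minkowski and
Cauchy--Schwarz give
\begin{equation}\label{max}
\E\max_{\J}\bigl(U_q\psi(z(\J))\bigr)^2
\le\Bigl(\sum_nq^n\sqrt{N_n}\,\|\psi_n\|_2\Bigr)^2
\le\|\psi\|_2^2\prod_k(1-q_k^2)^{-d}.
\end{equation}
Now let $\phi$ be bounded with $\gamma(e^\phi)=1$, and let $M$ be the maximum in
(\ref{max}) for $\psi=e^{\phi/2}$. By Jensen's inequality $U_q\phi(z)\le\ln M$.
Under the law in the statement, the variational formula for relative entropy
yields $\E\phi(y)\le\E\ln M\le L+d\sum_k\ell(q_k^2)$. The supremum of the left
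side over $\phi$ is $H(q)$.
\end{proof}

A sign cannot be recovered from a noisy field at any one noise level, since the
field may be very close to zero. A suitable mixture of noise levels nevertheless
dominates a sign that is occasionally erased.

\begin{lemma}\label{sign}
For each $\lambda\in[0,1)$ there is a discrete random variable $q\in[0,1)$ with
$\E\,\ell(q^2)\le C\ell(\lambda)$ such that every real random variable $z\ne0$
satisfies
\[
\lambda\,D(\sgn z)\le\E_q\,D\bigl(qz+\sqrt{1-q^2}\,g\bigr).
\]
\end{lemma}

\begin{proof}
Let $r>0$ be smaller than a suitable universal constant. For $j\ge0$ put
\[
a_j=r^54^{-j},\qquad q_j=\sqrt{1-a_j^4},\qquad y_j=q_jz+a_j^2g,\qquad D_j=D(y_j).
\]
Let $q=q_j$ with probability $w_j$, where $w_0=1-r$ and $w_j=r2^{-j}$ for
$j\ge1$. Write $m=\E\sgn z$, $m_j=\E\sgn y_j$ and $\beta=D(\sgn z)$. We claim that
\begin{equation}\label{claim}
\sum_jw_jD_j\ge(1-Cr)\beta .
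\end{equation}
We may assume $m>0$. With $h$ the binary entropy,
$\beta=\ln2-h(\frac{1+m}2)$ and $m^2/2\le\beta\le m^2(1+m^2)/2$. If $z>0$ and
$y_j\le-a_j$, then $g<-1/a_j$. Hence
\begin{equation}\label{br}
\Pr(y_j>-a_j)\ge\frac{1+m}2-a_j^2 .
\end{equation}

Suppose first that $m\ge r^2$. The half-line $(-a_0,\infty)$ has Gaussian measure
$v\in[\frac12,\frac12+a_0]$. Let $u$ be the probability that $y_0$ lies in it. By
data processing $D_0\ge-h(u)-\ln v$. The right side of (\ref{br}) is at least
$1/2$, so $h(u)\le h(\frac{1+m}2)+h(a_0^2)$, and $h(a_0^2)\le2a_0$. Thus
$D_0\ge\beta-4r^5\ge(1-8r)\beta$, which gives (\ref{claim}).

Now let $m<r^2$. We may assume $\sum_jw_jD_j\le m^2$, and then
$D_j\le2^jm^2/r$ for all $j$. Let $j_*$ be the first index with $a_{j_*}\le rm$.
Either $j_*=0$ or $2^{j_*}<2r^2/\sqrt m$. In both cases $2^{j_*}m^2/r\le rm$.
Consequently
\begin{equation}\label{small}
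\sum_{j\le j_*}D_j\le2rm,\qquad \sqrt{a_jD_j}\le r^2m\,2^{-j/2}.
\end{equation}
For any function with $|f|\le1$ and any $0<\theta\le1$, the variational formula
gives $\theta\,\E f(y_j)\le D_j+\theta\gamma(f)+\theta^2\gamma(f^2)$. Optimizing
over $\theta$,
\begin{equation}\label{bern}
\E f(y_j)\le\gamma(f)+2\sqrt{D_j\gamma(f^2)}+2D_j .
\end{equation}
Apply this at $j=j_*$ to the indicator of $(-a_{j_*},0]$. With (\ref{br}) and
(\ref{small}) it follows that $m-m_{j_*}\le Crm$. For $1\le j\le j_*$ apply it to
\[
f(y)=\sgn y-\E\sgn\bigl(\omega y+\sqrt{1-\omega^2}\,g\bigr),
\qquad\omega=q_{j-1}/q_j .
\]
This function is odd and bounded by one, $\E f(y_j)=m_j-m_{j-1}$, and
$\gamma(f^2)\le\gamma(|f|)=\frac2\pi\arccos\omega\le a_{j-1}^2\le a_j$. Summing
with the help of (\ref{small}) we get $m_{j_*}-m_0\le Crm$. Therefore
$m_0\ge(1-Cr)m$ and $D_0\ge m_0^2/2\ge(1-Cr)\beta$. This proves (\ref{claim}).

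For $\lambda\ge1/2$ take $r=(1-\lambda)/C$ with $C$ large. Then
$\E\,\ell(q^2)=4\sum_jw_j\ln(1/a_j)\le C\ell(\lambda)$. For $\lambda<1/2$ use the
variable belonging to $1/2$ with probability $2\lambda$, and $q=0$ otherwise.
\end{proof}

For a law $Q$ on a cube $\{\pm1\}^n$ and $\lambda\in[0,1]^n$ define
\[
G_Q(\lambda)=\E_S\,D(Q_S),
\]
where $S$ contains each coordinate $i$ independently with probability
$\lambda_i$, and $Q_S$ is the marginal on $S$. The next proof combines the
standard tensorization of ``less noisy'' channels \cite{PW} with a rearrangement
in the manner of Lorentz \cite{Lo}.

\begin{lemma}\label{erase}
In the setting of Lemma~\ref{field}, with nonzero fields, the law $Q$ of the
table satisfies $G_Q(\lambda)\le L+Cd\sum_k\ell(\lambda_k)$ for all
$\lambda\in[0,1)^K$.
\end{lemma}

\begin{proof}
Consider two ways to observe an entry $i$ in column $k$. In the first, its sign
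is shown with probability $\lambda_k$ and nothing is shown otherwise. In the
second, $y_i$ is shown, with $q_i$ drawn according to Lemma~\ref{sign} for
$\lambda_k$. The erasures and the $q_i$ are independent of each other and of $z$.
We compute relative entropies for fixed values of them and average afterwards.

Let $O$ be what is shown of the entries other than $i$. Since the reference
measure is a product, the total relative entropy is $D(O)$ plus the mean relative
entropy of the observation of $z_i$ conditional on $O$. By Lemma~\ref{sign},
applied to the conditional law of $z_i$, changing from the first way to the
second does not lower the average. Changing one entry after another we obtain
$G_Q(\lambda)\le\E H(q)$, with independent $q_i$.

It remains to make $q$ constant on columns. Let $B,B'$ be disjoint sets of
entries, and write $H(s,t)$ for $H(q)$ when $q=s$ on $B$, $q=t$ on $B'$, and the
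other values are fixed. For $s'<s$, the observation $y_B^{s'}$ can be generated
from $y_B^s$ by rescaling and adding noise. By the chain rule, $H(s,t)-H(s',t)$
is the mean relative entropy of $y_B^s$ conditional on $y_B^{s'}$ and on the
observations outside $B$, with respect to a Gaussian law that depends on
$y_B^{s'}$ only. By convexity this quantity cannot increase when the outside
observations are degraded, that is, when $t$ is lowered. Therefore
\[
H(s,s')+H(s',s)\le H(s,s)+H(s',s').
\]
If $s,s'$ are independent with the same law, then $\E H(s,s')\le\E H(s,s)$. We
can thus merge the entries of each column one at a time, until the column carries
a single variable $q_k$. Lemma~\ref{field} and the bound on $\E\,\ell(q_k^2)$
complete the proof.
\end{proof}

To return to squared correlations, let
$\kappa_\rho(x,x')=\prod_i(1+\rho_ix_ix_i')$ for $\rho\in[0,1]^n$. For a law $Q$
on $\{\pm1\}^n$ and a function $\phi$ on its support put
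\begin{equation}\label{sig}
\begin{split}
Z(\phi)&=\sum_{x,x'}Q(x)Q(x')\kappa_\rho(x,x')\,e^{\phi(x)+\phi(x')},\\
\Sigma_Q(\rho)&=\inf_\phi\,\{\ln Z(\phi)-2Q(\phi)\},
\end{split}
\end{equation}
where $Q(\phi)$ is the mean of $\phi$. This is the dual form of the entropic
transport of $Q$ to itself \cite{Fe}, and it also occurs in the second moment
calculation of \cite{MZ}. Samorodnitsky \cite{Sa} compared norms of noisy
functions with averages over erasures. We need a comparison of this kind for
$\Sigma_Q$.

\begin{lemma}\label{sink}
$\Sigma_Q(\rho)\le G_Q(\lambda)$ with $\lambda_i=2\rho_i/(1+\rho_i)$.
\end{lemma}

\begin{proof}
If $\rho$ is the indicator of a set $S$, the choice
$\phi(x)=-\frac12\ln(2^{|S|}Q_S(x_S))$ gives $Z=1$ and $\Sigma_Q\le D(Q_S)$. Since
$G_Q$ is the multilinear interpolation of these values, it suffices to show that
$\Sigma_Q$ is convex in each $\lambda_i$ separately.

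Fix all coordinates of $\rho$ but one, call the remaining one $t=\rho_i$, and
write $\chi(x)=x_i$ and $\kappa_\rho=\kappa^0\,(1+t\chi(x)\chi(x'))$. Optimizing
over an additive constant in $\phi$ shows that $\Sigma_Q$ is also the infimum of
$Z(\phi)-1-2Q(\phi)$. As $\kappa_\rho\ge0$ and $\kappa_\rho(x,x)\ge1$, this
function of $\phi$ is coercive and has a positive definite Hessian. Its minimizer
$\phi$ is therefore unique and smooth in $t$. At the minimizer the summands
$\pi(x,x')$ of $Z$ satisfy
\begin{equation}\label{stat}
\sum_{x'}\pi(x,x')=Q(x).
\end{equation}
The bilinear form
\[
B(u,v)=\sum_{x,x'}Q(x)Q(x')\kappa^0(x,x')\,e^{\phi(x)+\phi(x')}u(x)v(x')
\]
is positive semidefinite, and
$\sum\pi(x,x')u(x)u(x')=B(u,u)+tB(\chi u,\chi u)$. With $a=\partial_t\phi$, the
derivatives of $\Sigma_Q$ in $t$ are
\[
\Sigma'=B(\chi,\chi),\qquad\Sigma''=-2V,\qquad\text{where }V=-B(\chi a,\chi).
\]
Differentiate (\ref{stat}), multiply by $a(x)$ and sum over $x$. This gives
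\[
V=Q(a^2)+B(a,a)+tB(\chi a,\chi a).
\]
Both marginals of $\pi$ equal $Q$, so Cauchy--Schwarz for $\pi$, applied to
$\chi a$, shows that $Q(a^2)\ge B(\chi a,\chi a)+tB(a,a)$. Hence
$V\ge(1+t)B(\chi a,\chi a)\ge0$. Cauchy--Schwarz for $B$ now yields
\[
V^2\le B(\chi a,\chi a)\,\Sigma'\le V\Sigma'/(1+t).
\]
Thus $\Sigma''\ge-2\Sigma'/(1+t)$. This says that
$d\Sigma_Q/d\lambda_i=(1+t)^2\Sigma'/2$ is nondecreasing.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{sum}]
Consider the law $\pi(x,x')=P(x)P(x')\kappa_\rho(x,x')/\cE_P(\rho)$ on pairs of
tables, and let $Q$ be its marginal. For every $\phi$, Jensen's inequality gives
\begin{align*}
\ln Z(\phi)&=\ln\cE_P(\rho)
+\ln\E_\pi\Bigl[\frac{Q(x)Q(x')}{P(x)P(x')}\,e^{\phi(x)+\phi(x')}\Bigr]\\
&\ge\ln\cE_P(\rho)+2D(Q\|P)+2Q(\phi).
\end{align*}
By Lemma~\ref{sink}, $\ln\cE_P(\rho)\le G_Q(\lambda)-2D(Q\|P)$ with
$\lambda_k=2\rho_k/(1+\rho_k)$.

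Now reweight the joint law of inputs and couplings by $Q(\tau)/P(\tau)$. The table
then has law $Q$, and the inputs have relative entropy at most $D(Q\|P)$.
Lemma~\ref{erase} gives $G_Q(\lambda)\le D(Q\|P)+Cd\sum_k\ell(\lambda_k)$. Since
$\ell(\lambda_k)\le2\ell(\rho_k)$, this proves (\ref{rule}).
\end{proof}

We turn to the converse. A table is {\em realizable} if some couplings produce it
from the given inputs. Let $\cA$ be a nonempty set of tables. Reveal the input
components one after another, simultaneously for all units, and let $T$ be the
first value of $d$ at which some table in $\cA$ is realizable. A direct second
moment estimate may give only an exponentially small lower bound on
$\Pr(T\le d)$, so we need a tool to amplify it. Related threshold estimates are
known for convex cones \cite{ALMT} and for subspaces over finite fields \cite{Ro}.

\begin{lemma}\label{amp}
There is a universal $C_0$ such that $\Pr(T\le d)\Pr(T>d')\le e^{-d'/C_0}$
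whenever $d'\ge2d$.
\end{lemma}

The proof uses Neeman's extension of Borell's inequality \cite{Ne}. Let
$X_1,\dots,X_n$ be jointly Gaussian standard vectors whose cross-covariances are
nonnegative multiples of the identity. Then $\Pr(X_i\in A_i\text{ for all }i)$
does not decrease when the Borel sets $A_i$ are replaced by half-spaces
$\{x:x_1\le s_i\}$ of the same Gaussian measures.

\begin{proof}
Let $g_j\in\R^{pK}$ be the array of the $j$-th components of all inputs. Call a
subspace $V\subset\R^{pK}$ good if there is a table in $\cA$ such that, for each
$k$, some vector of $V$ has exactly the signs of this table in column $k$. Then
$T$ is the first $j$ for which $V_j=\mathrm{span}(g_1,\dots,g_j)$ is good. Let
$m(V)\le pK$ be the expected number of independent Gaussian vectors that must be
adjoined to $V$ to make it good. It does not increase when $V$ is enlarged. If
$V$ is not good, $\Delta(g)=m(V)-m(V+\R g)$ is nonnegative and has mean one.

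We show that $\Delta$ has a universal exponential tail. Fix $t>0$ and suppose
that the cone $B=\{g:\Delta(g)\ge t\}$ has Gaussian measure $b>0$. Let $T_B$ be
the first $j$ for which the sum of some nonempty subset of $g_1,\dots,g_j$ lies
in $B$. The normalized subset sums have nonnegative correlations. Neeman's
inequality for the complement of $B$ gives
\[
\Pr(T_B>j)\le\Pr\Bigl(\sum_{i\le j}\max(\zeta_i,0)\le\sqrt{2j\ln(1/b)}\Bigr),
\]
with independent standard Gaussian $\zeta_i$. Since $\E\max(\zeta_i,0)>1/3$, the
right side is at most $e^{-j/C}$ for $j\ge50\ln(1/b)$. Hence
$\E T_B\le50\ln(1/b)+C$. At time $T_B$ the space $V+V_{T_B}$ contains a vector of
$B$, so $m(V)\le\E T_B+m(V)-t$. It follows that $b\le Ce^{-t/50}$, and therefore
$\E e^{\theta(\Delta-1)}\le e^{C_1\theta^2}$ for $|\theta|\le1/100$, with $C_1$
universal.

The decrements $m(V_{j-1})-m(V_j)$ for $j\le T$ add up to $\bar m=m(\{0\})$.
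Optional stopping gives $\E\exp\{\pm\theta(\bar m-T)-C_1\theta^2T\}\le1$. With
$\theta=\min\{1/100,\,1/(8C_1)\}$ we obtain
\[
\Pr(T\le d)\le e^{-\theta(\bar m-d)+C_1\theta^2d},\qquad
\Pr(T>d')\le e^{-\theta(d'-\bar m)+C_1\theta^2d'} .
\]
The product of these bounds is at most $e^{-\theta d'/4}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{conv}]
Put $\eta=\epsilon^2e^{-L}/4$. Let $d_0$ be the least integer with
$d_0\ge2\delta+3$ and $K2^{-d_0}\le\eta$, and let $d_1\ge2d_0$ be the least
integer with $e^{-d_1/C_0}\le16^{-d_0}$. The assumption on $d$ allows us to take
$d\ge2d_1$. We first show that
\begin{equation}\label{hit}
P(\cA)\ge\epsilon\quad\text{implies}\quad\Pr(T>d)\le\epsilon .
\end{equation}

Consider an auxiliary network in which every unit receives $M=4^{d_0}$
independent copies of its $p\times d_0$ input matrix, and may choose both a copy
and a coupling vector. Let $f=2^{pK}P$, and let $Y$ be the uniform average of
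$f(\tau)\mathbf 1_{\cA}(\tau)$ over all these choices. Then $\E Y=P(\cA)$. For two
fixed choices, the signs of unit $k$ have correlation $\rho_k=0$ if the copies
differ, and $\rho_k=\frac2\pi\arcsin u_k$ if they agree, where $u_k$ is the
overlap of the coupling vectors. Dropping the indicator, we get
$\E Y^2\le\E\,\cE_P(|\rho_1|,\dots,|\rho_K|)$, with independent $\rho_k$.

The density of $u_k$ is at most $\frac12\sqrt{d_0}\,(1-u^2)^{(d_0-3)/2}$, and
$1-|\rho_k|\ge(1-u_k^2)/2$. When the copies agree, the mean of
$(1-|\rho_k|)^{-\delta}$ is thus at most $2^\delta\sqrt{d_0}\le2^{d_0}$. By
(\ref{hyp}),
\[
\E Y^2\le e^L\bigl(1+2^{d_0}/M\bigr)^K\le2e^L .
\]
The auxiliary network therefore realizes a table in $\cA$ with probability at
least $(\E Y)^2/\E Y^2\ge2\eta$.

Replace its units, one at a time, by ordinary units with $d_1$ couplings. At each
step condition on the inputs of all other units. The columns which these units
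can complete to a table in $\cA$ then form a fixed set. Let $a$ be the
probability that a single copy realizes a column in this set, and $b$ the
probability that the ordinary unit does not. The replacement lowers the
probability of success by at most $\min(Ma,b)\le\sqrt{Mab}$. By Lemma~\ref{amp}
for one unit this is at most $2^{-d_0}$, and nothing is lost if the set is empty.
After $K$ steps we have $\Pr(T\le d_1)\ge\eta$. Lemma~\ref{amp} for the whole
network gives $\Pr(T>d)\le16^{-d_0}/\eta\le\epsilon$, which is (\ref{hit}).

The last step is the usual passage from sets to couplings of measures \cite{St}.
Let $\cR$ be the random set of tables realizable with $d$ couplings per unit. By
(\ref{hit}), every $\cA$ satisfies
\begin{equation}\label{hall}
P(\cA)\le\Pr(\cR\cap\cA\ne\emptyset)+\epsilon .
\end{equation}
Join a source to each table $x$ with capacity $P(x)$. Join $x$ with infinite
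capacity to each possible value of $\cR$ that contains it, and join each such
value to a sink with its probability as capacity. By (\ref{hall}) every cut has
capacity at least $1-\epsilon$, so there is a flow of at least this size. Given
$\cR$, the learning rule selects $x\in\cR$ with probability equal to the flow
from $x$ to $\cR$ divided by the probability of $\cR$. With the remaining
probability it selects any table in $\cR$. It then takes the first couplings in a
fixed countable dense set that produce the selected table. The resulting law is
within $\epsilon$ of $P$.
\end{proof}

A storage problem asks for a table in some set $\cA$, for instance one whose rows
are legal internal representations for a given decoder. The theorems give a
criterion for every such problem, even if it ties different patterns together.

\begin{corollary}\label{list}
Let $\delta(\cA)$ be the infimum of $\delta(P)$ over the laws supported on a
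nonempty set $\cA$. The least $d$ with $\Pr(T\le d)\ge1/2$ lies between
$\delta(\cA)/C$ and $C(\delta(\cA)+\ln2K)$.
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{conv} with $\epsilon=1/2$. For the lower bound,
use a rule that selects a table in $\cA$ whenever possible, and let $P$ be the
law of the table conditional on success. This law is at most twice the
unconditional one. By (\ref{gen}) and (\ref{rule}),
$\cE_P(\rho)\le4\exp\{Cd\sum_k\ell(\rho_k)\}$. To remove the factor $4$, put
$t=2d\sum_k\rho_k$. If $t\ge1$, then $4\le e^{2t}$. If $0<t<1$, the nonnegativity
of the coefficients gives $\cE_P(\rho)-1\le t\,\cE_P(\rho/t)\le Ct$. Hence
$\delta(P)\le Cd$.
\end{proof}

For example, let $\cA$ be defined by any consistent system of parity checks on
the entries. Every law on $\cA$ has $c_I^2=1$ for all $I$ in the binary code
generated by the checks, and the uniform law has no other correlations. Thus
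$\delta(\cA)$ is read off from the weight enumerator of that code, with one
variable for each column.

Next we take up the problem posed in \cite{En,MEK}. Let $R$ be a nonuniform
permutation-symmetric law on $\{\pm1\}^K$, with correlations $c_1,\dots,c_K$. Its
marginal on $n$ units is
\[
R_n(\tau_1,\dots,\tau_n)=2^{-n}\sum_{I\subset\{1,\dots,n\}}c_{|I|}
\prod_{k\in I}\tau_k .
\]
Keep $K$ fixed and let $d\to\infty$ with $p=\lfloor\alpha N\rfloor$. Let
$\alpha_c(R)$ be the supremum of the loads $\alpha$ at which some learning rules
make the empirical law of the rows converge to $R$ in probability.

\begin{corollary}\label{cap}
Uniformly in $K$ and $R$,
\begin{equation}\label{alpha}
\alpha_c(R)\asymp A:=\min_{1\le n\le K}\ \frac1{D(R_n)}\,\ln\frac{K+1}{K+1-n},
\end{equation}
where terms with $D(R_n)=0$ are infinite.
\end{corollary}

\begin{proof}
Suppose that $R$ is attained at load $\alpha$. Let $P$ be the law of the table
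and $\bar P\to R$ the law of a uniformly chosen row. Superadditivity and
convexity of relative entropy give $G_P\ge p\,G_{\bar P}$, so Lemma~\ref{erase}
yields $\alpha KG_R(\lambda)\le C\sum_k\ell(\lambda_k)$. Take all
$\lambda_k=n/(K+1)$. The $n$-th smallest of $K$ independent uniform variables has
a log-concave density, and therefore lies below its mean $n/(K+1)$ with
probability at least $1/e$ \cite{LV}. So $\Pr(|S|\ge n)\ge1/e$ and
$G_R(\lambda)\ge D(R_n)/e$. This shows $\alpha\le CA$.

For the other direction let $\lambda\in[0,1)^K$ be arbitrary, with mean
$\bar\lambda$. Then
\[
\E\frac1{K+1-|S|}=\int_0^1\prod_k\bigl(1-(1-\lambda_k)u\bigr)du
\le\int_0^1\bigl(1-(1-\bar\lambda)u\bigr)^Kdu
\le\frac1{(K+1)(1-\bar\lambda)} .
\]
By the definition of $A$ and Jensen's inequality,
\begin{equation}\label{iso}
G_R(\lambda)\le\frac{\ell(\bar\lambda)}A\le\frac1{AK}\sum_k\ell(\lambda_k).
\end{equation}
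Choose empirical laws $R^{(p)}\to R$, and let $P$ be uniform on the tables whose
rows have empirical law $R^{(p)}$. These tables have probability at least
$(p+1)^{-2^K}$ under independent sampling from $R^{(p)}$ \cite{CT}, and on them
$\sum_\mu\phi(\tau^\mu)=pR^{(p)}(\phi)$ for every $\phi$. From (\ref{gen}),
(\ref{sig}) and Lemma~\ref{sink} we get
\[
\cE_P(\rho)\le(p+1)^{2^{K+1}}\exp\{p\,\Sigma_{R^{(p)}}(\rho)\}
\le\exp\{p\,G_R(\lambda)+o(d)\},
\]
uniformly in $\rho$, with $\lambda_k=2\rho_k/(1+\rho_k)$. By (\ref{iso}),
condition (\ref{hyp}) holds with $\delta=2\alpha d/A$ and $L=o(d)$.
Theorem~\ref{conv} with $\epsilon=1/d$ shows that $R$ is attained at every
$\alpha<A/C$.
\end{proof}

We evaluate (\ref{alpha}) for the three systems of correlations obtained in
\cite{En}, with $K\ge2$. By Han's inequality \cite{CT}, $D(R_n)/n$ is
nondecreasing in $n$. Restricting the minimum to $n\ge K/2$ therefore changes it
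by a factor of at most two.

For the PAR-machine only $c_K=1$ differs from zero. Hence $D(R_n)=0$ for $n<K$
and $D(R_K)=\ln2$, so that $A=\log_2(K+1)$. This agrees in order with the replica
result for the capacity of that machine \cite{BHK}.

For the AND-machine $c_1=\frac12-2^{-K}/K\ge\frac38$. Since $D(R_1)\ge c_1^2/2$
and always $D(R_n)\le n\ln2$, we find $\alpha_c(R)\asymp1/K$.

For the COM-machine, with $K$ odd, $R$ is the equal mixture of the uniform laws
on $\{\sum_k\tau_k\ge1\}$ and on $\{\sum_k\tau_k=1\}$. Stirling's formula bounds
the density $2^nR_n$ by $C\sqrt{(K+1)/(K+1-n)}$. The logarithm of this bound
controls $D(R_n)$ for $n\ge K/2$, and so $A\ge1/C$. On the other hand
$c_1\ge1/(C\sqrt K)$. If only this value of $c_1$ is prescribed for each unit,
the first order of (\ref{rule}) already gives $\alpha Kc_1^2\le C$. The capacity
is therefore of order one, whether $c_1$ alone or all the $c_n$ are prescribed.
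This answers the question in \cite{En} whether the higher correlations alter the
growth with $K$. They cost at most a bounded factor, and the growth predicted by
replica symmetry occurs in neither case.

In \cite{MEK} it was also asked whether suitable correlations give capacities of
order $(\ln K)^\nu$ for every $\nu\in[0,1]$. For prescribed correlations they do.
Let $R$ be proportional to $1+\cos(\theta\sum_k\tau_k)$, with $0<\theta\le1/2$ and
$m=K\theta^2\ge9$. Then
\[
2^nR_n=\frac{1+\cos^{K-n}\!\theta\;\cos(\theta\sum_{k\le n}\tau_k)}
{1+\cos^K\!\theta}.
\]
This density is at most two, so $D(R_n)$ is comparable to its variance. Hence
$D(R_n)\le Ce^{-(K-n)\theta^2}$ for all $n$, and $D(R_n)\ge1/C$ at
$n=K-\lfloor\theta^{-2}\rfloor$. The second estimate gives $A\le C\ln m$. By the
first, a term of (\ref{alpha}) with $n\ge K/2$ and $x=1-n/(K+1)$ is at least
$e^{mx}\ln(1/x)/C\ge(\ln m)/C$. Thus $\alpha_c(R)\asymp\ln m$, and every order of
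growth between $1$ and $\ln K$ occurs.

We close with the limits of these results. Some dependence on $K$ is unavoidable
in Theorem~\ref{conv}. Fix $d$ and an even $p\ge4d^2$, and let the columns be
independent and uniform subject to $\sum_\mu\tau_k^\mu\ge\sqrt p$. Each column
has a bounded density, so $\delta(P)\le C$. With positive probability the inputs
of a unit form nearly antipodal pairs in general position, and then none of its
realizable columns has sum above $2(d-1)$. For large $K$ this almost certainly
happens to some unit. We do not know whether $\ln K$ is the correct order of the
additive term.

The proofs use Gaussian inputs, whereas those of \cite{En} are binary. They do
not give sharp constants, and the learning rule of Theorem~\ref{conv} is not
claimed to be efficient. Moreover, they describe the correlations that learning
can produce. Which of these a given decoder selects at saturation is a separate
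question.

\end{document}
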